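# System Identification from Partial Samples with Random Signs: The Exact Minimax Exponent

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the identification of an $n$-dimensional vector autoregressive (VAR) process when the multiplicative noise can reverse the sign of a sample as well as attenuate or erase it. The random signs have mean $\mu$. For every fixed $n\ge2$, we show that the minimax error after $T$ time steps, measured up to sign changes, has exact order**

$$\min\Big\{\frac{1}{\mu^2\sqrt T},\ T^{-1/(2\ell_n)}\Big\},\qquad \ell_n=\Big\lfloor\frac{(n+1)^2}{2}\Big\rfloor .$$

**At $\mu=0$ the observations are white, yet the system remains identifiable up to sign changes. The optimal rates for two, three and four sensors are then $T^{-1/8}$, $T^{-1/16}$ and $T^{-1/24}$. The quadratic exponent comes from an extremal problem for signed graphs that are periodic in time. We also show that the known $\rho^{-2}$ cost of sampling at rate $\rho$ becomes $\rho^{-\Theta(n^2)}$. Systems with a suitable reference sensor can still be learned at rate $T^{-1/2}$.**

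***Index Terms*—system identification, autoregressive processes, multiplicative noise, minimax estimation, signed graphs**

## I. Introduction

Vector autoregressions are a standard model for signals monitored by a sensor network. The state $x_t\in\mathbf R^n$ obeys

$$x_{t+1}=Ax_t+w_t,\qquad w_t\overset{\text{iid}}{\sim}\mathcal N(0,Q_w),\tag{1}$$

and each coordinate reaches the receiver multiplied by a random gain. Rao et al. [1] showed that $A$ can be recovered at rate $T^{-1/2}$ when the gains are non-negative. Their method divides the sample covariances by the corresponding moments of the gains.

A fading channel without a phase reference does not preserve signs, and neither does a sensor that measures energy. For independent symmetric gains, all lagged and cross covariances of the observations vanish, so there is nothing to rescale. We ask how much of the dynamics survives in this case, and how long it takes to learn.

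### A. Contribution

Our main result gives the minimax rate for every dimension $n\ge2$, uniformly from reliable signs to completely random ones. With completely random signs, accuracy $\epsilon$ takes order $\epsilon^{-(n+1)^2}$ time steps for odd $n$ and $\epsilon^{-n(n+2)}$ for even $n$. The lower bound has absolute constants, so a small constant accuracy already needs $e^{\Omega(n^2)}$ steps. This holds for strongly stable matrices with at most two non-zero entries per row and column, even if all magnitudes are observed exactly.

Two further results show that missing samples become far more expensive, and that a condition satisfied by almost every system restores the rate $T^{-1/2}$.

### B. Related Work

The approach of [1] was extended to other structures in [2] and to compressive measurements, with lower bounds, in [3]. Jalali and Willett [4] treat sparse sub-Gaussian models. Dalle and De Castro [5] prove that the error scaling $1/(\rho\sqrt T)$ is optimal under independent sampling. Ruwanpathirana, Tyagi and Wang [6] allow general convex constraints. These works rely on second moments that identify $A$, so they give no guarantee for symmetric gains. The complementary problem of binary measurements is studied in [7]. Tsiamis and Pappas [8] obtain sample complexities exponential in $n$ from poor excitation, whereas our hard systems have $Q_w=I$.

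The closest ideas come from determinantal point processes. Principal minors determine a symmetric matrix up to conjugation by signs, through its products along cycles [9]. Urschel et al. [10] learn such a kernel from independent samples when its non-zero entries have size at least $\alpha$. They need roughly $(c/\alpha)^{2k}$ samples, where $k$ is a cycle length that is *at most the dimension*. Approximate minors are also treated in [11].

We borrow this use of cycles. In our problem the cycles run through time as well as across sensors, which makes the exponent quadratic. The data also form one dependent trajectory, so the lower bound cannot be obtained by tensorization. We instead combine the logarithmic Sobolev inequality [12] with the random-cluster representation [13], [14] and Ginibre's duplication of spins [15]. The two-cycle subgraphs in Lemma 3 are familiar from the theory of gain graphs [16].

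Section II sets up the problem and Section III gives the estimators and results. Section IV contains the proofs, and Section V works out two examples.

## II. Problem Description

Let $n\ge2$ and let $(x_t)_{t\in\mathbf Z}$ be the stationary solution of (1). The unknown system $M=(A,Q_w)$ belongs to

$$\mathcal M=\{(A,Q_w):\ \|A\|_2\le\sigma_{\max},\ \kappa^{-1}I\preceq Q_w\preceq I\},$$

where $0<\sigma_{\max}<1\le\kappa$. For $t=1,\dots,T$ we observe

$$z_t=\operatorname{diag}(p_t)(x_t+v_t),\qquad p_{t,i}=\xi_{t,i}\,g_{t,i}.$$

The noise $v_t$ is iid $\mathcal N(0,Q_v)$, with $Q_v\preceq I$ diagonal and known. The signs $\xi_{t,i}\in\{\pm1\}$ are iid with known mean $\mu\in[0,1]$. The vectors $g_t\in[0,1]^n$ are iid with a known law such that, for some $\rho\in(0,1]$,

$$\mathbb E\prod_{i\in U}g_{t,i}^2\ge\rho^{|U|}\quad\text{for all }U\subseteq[n].$$

The sequences $w,v,\xi,g$ are independent. The model includes the following cases.

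(i) **Coherent reception:** $\mu=1$, so the gains are non-negative as in [1].

(ii) **Symmetric fading:** independent gains uniform on $[-1,1]$ give $\mu=0$ and $\rho=1/3$.

(iii) **Energy sensing:** $\mu=0$ and $g_{t,i}=1$ is equivalent to observing $(x_{t,i}+v_{t,i})^2$.

(iv) **Independent sampling:** the $g_{t,i}$ are iid Bernoulli$(\rho)$.

At $\mu=0$, replacing $x_t$ by $D_tx_t$ for deterministic diagonal sign matrices $D_t$ does not change the law of the data. We therefore use the pseudometric

$$d(M,M')=\min_{(D_t)_{t\in\mathbf Z}}\ \max_t\ \max\big\{\|A'-D_{t+1}AD_t\|_2,\ \|Q_w'-D_tQ_wD_t\|_2\big\}.$$

At $\mu=0$, two systems give the same law to $(z_t)_{t\in\mathbf Z}$ exactly when $d=0$. One direction was just explained, and the other follows from (8) below. Our goal is to determine

$$R(T)=\inf_{\hat M}\ \sup_{M\in\mathcal M}\ \mathbb E\,d(\hat M,M).$$

Throughout, $\ell=\ell_n=\lfloor(n+1)^2/2\rfloor$ and $B=1+(1-\sigma_{\max})^{-2}$. The symbol $\lesssim$ hides only absolute constants.

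## III. Algorithm and Results

### A. Estimation Algorithm

Call $u=(t,i)\in\mathbf Z\times[n]$ a *site*. Put $y_u=(x_u+v_u)/\sqrt B$ and $K_{uv}=\mathbb E[y_uy_v]$. The spectral density of $x$ is bounded by $(1-\sigma_{\max})^{-2}$, so every finite principal submatrix of $K$ has norm at most one. We write $S+t$ for the shift of a set of sites by $t$ time steps.

**1) Moments of squares.** Fix an order $L\ge2$. For each non-empty $S\subseteq[L]\times[n]$ with $|S|\le L$, define

$$m_S(M)=\mathbb E\prod_{u\in S}y_u^2,\qquad 
\hat m_S=\frac{\sum_{t=0}^{T-L}\prod_{u\in S+t}z_u^2}{(T-L+1)\,B^{|S|}\,\mathbb E\prod_{u\in S}g_u^2}.$$

Let $\hat M_L$ minimize $\max_S|\hat m_S-m_S(M')|$ over $M'\in\mathcal M$. This estimator does not use $\mu$.

**2) Covariances.** If $\mu>0$, the rescaling of [1] is available:

$$\hat K_{uv}=\frac{\sum_{t=0}^{T-2}z_{u+t}\,z_{v+t}}{(T-1)\,B\,\mathbb E[p_up_v]},\qquad u,v\in[2]\times[n].$$

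Let $\hat M_{\rm cov}$ minimize $\max_{u,v}|\hat K_{uv}-K_{uv}(M')|$ over $M'\in\mathcal M$.

**Remark 1.** *Both minimizers exist by compactness. We make no claim that they can be computed efficiently.*

### B. Key Results

**Theorem 1.** *For $n\ge2$, $\mu\in[0,1]$ and $T\ge2\ell$,*

$$\min\Big\{\sigma_{\max},\frac1{\mu^2\sqrt{nT}},T^{-\frac1{2\ell}}\Big\}\ \lesssim\ R(T)\ \lesssim\ \kappa B\min\Big\{\frac{n^2}{\mu^2\rho\sqrt T},\frac{n^{11}}{\sqrt\rho}T^{-\frac1{2\ell}}\Big\},$$

*where $1/0=\infty$. The two upper bounds are attained by $\hat M_{\rm cov}$ and $\hat M_\ell$ respectively. The lower bound holds even if $Q_w=I$ is known, the $g_t$ are revealed, and $A$ has at most two non-zero entries per row and column.*

For fixed $n,\sigma_{\max},\kappa,\rho$, the two sides agree up to constants, uniformly in $\mu$ and $T$. The received signs improve the worst-case rate precisely when $\mu\gg T^{-(\ell-1)/(4\ell)}$. Below this level, discarding them costs only a constant factor. Since $R(T)$ is non-increasing, we also obtain the following.

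**Corollary 1.** *There are absolute constants $c,c'>0$ such that, for $\mu=0$ and $\epsilon\le c\,\sigma_{\max}$, the least $T$ with $R(T)\le\epsilon$ satisfies*

$$(c/\epsilon)^{2\ell}\le T\le\rho^{-\ell}\,(c'\kappa Bn^{11}/\epsilon)^{2\ell}.$$

With non-negative gains, sampling at rate $\rho$ multiplies the required horizon by $\rho^{-2}$ [1], [5]. The next result shows that an exponent of order $n^2$ is now unavoidable.

**Theorem 2.** *Consider independent sampling with $\mu=0$ and $n\ge8$. Let $k=\ell_{n_0}$, where $n_0=\lfloor(n-2)/3\rfloor$. If $nT\le(52\rho)^{-k}$, then $R(T)\ge\sigma_{\max}/4$.*

The exponent of $1/\rho$ therefore lies between $(1+o(1))n^2/18$ and $(1+o(1))n^2/2$.

These costs disappear if one sensor is correlated with its own past and with all the others. Write $\Sigma^k=\mathbb E[x_tx_{t+k}^\intercal]$.

**Theorem 3.** *Suppose $|\Sigma^1_{11}|\ge\alpha>0$ and $|\Sigma^0_{1j}|\ge\alpha$ for all $j\ge2$. Then, for every $\mu$ and every $T\ge8$,*

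$$\mathbb E\,d(\hat M_4,M)\lesssim\frac{\kappa B^4n^3}{\alpha^3\rho^2\sqrt T}.$$

*The bound holds with $D_t=(\pm1)^tD_0$, so $A$ is recovered up to $A\mapsto\pm D_0AD_0$.*

For each $Q_w$, these covariances are non-zero analytic functions of $A$. Almost every system thus satisfies the hypothesis for some $\alpha$.

## IV. Proofs of Theorems 1–3

We use the Gaussian Poincaré and logarithmic Sobolev inequalities [12]. If $y\sim\mathcal N(0,K)$, $F$ is smooth, and $\phi>0$ is smooth with $\mathbb E\phi(y)=1$, then

$$\operatorname{Var}F\le\|K\|_2\,\mathbb E\|\nabla F\|^2,\qquad \mathbb E[\phi\log\phi]\le\tfrac12\|K\|_2\,\mathbb E[\phi\|\nabla\log\phi\|^2].\tag{2}$$

If $\|K\|_2\le1$ and $0\le j_u\le4$, then

$$\mathbb E\prod_{u\in S}|y_u|^{j_u}\le16^{|S|}.\tag{3}$$

Indeed, $|y_u|^{j_u}\le9e^{y_u^2/4}$ and $\mathbb E\exp(\sum_{u\in S}y_u^2/4)\le2^{|S|/2}$.

In a graph with edge signs $\tau$, a cycle or walk is *negative* if the product of its signs is $-1$. A negative closed walk contains a negative cycle. If there is no negative cycle, multiplying signs along paths gives vertex signs with $\tau_{uv}=s_us_v$ on every edge [17].

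### A. Concentration

**Lemma 1.** *Let $S\subseteq[L]\times[n]$ have size $k\le L$, let $j\in\{1,2\}$, and let $T\ge2L$. Put $F_t=\prod_{u\in S+t}y_u^j$. Let $G_t$ be $\prod_{u\in S+t}p_u^j$ divided by its mean, which is assumed non-zero. Then the average of $G_tF_t$ over $0\le t\le T-L$ has mean $\mathbb EF_0$ and variance at most $12L^216^k\,\mathbb E[G_0^2]/T$.*

*Proof.* Let $T'=T-L+1\ge T/2$. The sums $\sum(G_t-1)F_t$ and $\sum F_t$ are uncorrelated. Since $G_t$ and $G_{t'}$ are independent for $|t-t'|\ge L$, (3) bounds the variance of the first by $2LT'16^k\mathbb EG_0^2$. Each site lies in at most $k$ shifts of $S$. By (2), Cauchy–Schwarz and (3), the variance of the second is at most

$$k\sum_t\sum_{u\in S+t}\mathbb E(\partial_uF_t)^2\le4k^2T'16^k.$$

Add the two bounds and use $\mathbb EG_0^2\ge1$. ∎

For $j=2$ we have $\mathbb EG_0^2\le\rho^{-k}$, because $g_u^4\le g_u^2$. Set $\zeta_L(M,M')=\max_S|m_S(M)-m_S(M')|$. There are at most $(nL)^L$ sets $S$, and $\zeta_L(M,\hat M_L)\le2\max_S|\hat m_S-m_S(M)|$. Hence

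$$\mathbb E\,\zeta_L(M,\hat M_L)^2\le48L^2(16nL/\rho)^L/T.\tag{4}$$

For $j=1$ and $k=2$ we have $\mathbb EG_0^2\le\mu^{-4}\rho^{-2}$. Treating $u=v$ by the case $j=2$, $k=1$, we get

$$\mathbb E\max_{u,v\in[2]\times[n]}|K_{uv}(\hat M_{\rm cov})-K_{uv}(M)|\lesssim\frac n{\mu^2\rho\sqrt T}.\tag{5}$$

### B. From Moments to Cycles

Moments of squares determine sums of cycle products. We need to control each product separately, although the terms of a sum may cancel.

Let $K,K'$ be finite symmetric matrices with entries in $[-1,1]$. For an edge $e=uv$ with $u\ne v$, set

$$a_e=\max(|K_e|,|K_e'|),\qquad \delta_e=\big||K_e|-|K'_e|\big|/a_e,$$

with $\delta_e=0$ if $a_e=0$. Let $\tau_e=-1$ if $K_eK'_e<0$ and $\tau_e=1$ otherwise. Then $|K'_e-\tau_eK_e|=a_e\delta_e$.

For a collection $F$ of edges, write $K(F),a(F),\tau(F)$ for the products over $F$. Define

$$\nu(F)=\begin{cases}1,&\tau(F)=-1,\\ \max_{e\in F}\delta_e,&\tau(F)=1,\end{cases}\qquad\psi(F)=a(F)\nu(F).$$

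Cycles have no repeated vertices, and two parallel copies of an edge $e$ count as a cycle of length two, with $\psi=a_e^2\delta_e$. Let $h_S(K)$ be the sum of $K(C)$ over the cycles with vertex set $S$.

**Lemma 2.** *Every cycle $C$ of length at most $L$ satisfies*

$$\psi(C)\le2(8L^3)^L\max_{2\le|S|\le L}|h_S(K)-h_S(K')|.$$

*Proof.* Multiply both matrices by $\lambda=1/(8L^3)$. For the scaled matrices, let $C$ maximize $\psi$ among cycles of length at most $L$. Denote its value by $\Psi$, its vertex set by $S$ and its length by $k$. It suffices to show $|h_S(K)-h_S(K')|\ge\Psi/2$. This is immediate if $\Psi=0$ or $k=2$, so assume $\Psi>0$ and $k\ge3$.

*Step 1: the term of $C$ is large.* Put $b_f=|K_f|/a_f$ and $b_f'=|K'_f|/a_f$, or $b_f=b_f'=1$ if $a_f=0$. One of these equals $1$ and the other equals $1-\delta_f$. For every cycle $C'$ with vertex set $S$,

$$\Delta(C'):=|K(C')-K'(C')|=a(C')\Big|\prod_{f\in C'}b_f-\tau(C')\prod_{f\in C'}b'_f\Big|\le k\,\psi(C').$$

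Let $e$ minimize $a_e$ on $C$, and put $\bar\delta=\sum_{f\in C\setminus e}\delta_f$. Then

$$\Delta(C)\ge a(C)\big(|b_e-\tau(C)b_e'|-\bar\delta\big)\ge a(C)\big(\nu(C)-2\bar\delta\big).$$

For $f\in C\setminus e$ we have $a(C)\delta_f\le\lambda a_f^2\delta_f\le\lambda\Psi$. Thus $\Delta(C)\ge(1-2k\lambda)\Psi\ge3\Psi/4$.

*Step 2: the other terms are small.* Let $C'\ne C$ have vertex set $S$ and $j$ edges outside $C$. Necessarily $j\ge2$ and $k\ge4$. We claim that $\psi(C')\le\lambda^{j/2}\Psi$.

Let $H$ be the union of $C$ and $C'$, with their $k-j$ common edges doubled. For edge sets of $H$, symmetric difference satisfies

$$\nu(F\oplus F')\le\max(\nu(F),\nu(F')).$$

Among edge-disjoint cycles $N_1,N_2$ of $H$ with $\nu(N_1)\nu(N_2)\ge\nu(C)\nu(C')$, choose a pair of least total length, say $2k-s$. Order them so that $\nu(N_1)\ge\nu(N_2)$. Their set $U$ of common vertices has $|U|\ge k-s$.

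Suppose an edge $f\in N_2$ has both ends in $U$, and both arcs of $N_1$ between these ends have an interior vertex in $U$. Closing the arcs with $f$ gives cycles $Z_1,Z_2$. Put $R_i=(N_1\cup N_2)\setminus Z_i$. Then

$$Z_1\oplus Z_2=R_1\oplus R_2=N_1,\qquad R_1\oplus Z_2=N_2.$$

Label the arcs so that $\nu(Z_1)\ge\nu(N_1)$. If $\nu(R_1)<\nu(N_2)$, these identities force $\nu(Z_2)\ge\nu(N_2)$ and $\nu(R_2)\ge\nu(N_1)$. So in all cases $\nu(Z_i)\nu(R_i)\ge\nu(N_1)\nu(N_2)$ for some $i$. The set $R_i$ has even degrees and a vertex of degree four. It therefore splits into at least two cycles, one of which has $\nu\ge\nu(R_i)$. That cycle and $Z_i$ contradict minimality, so no such $f$ exists.

We deduce that $j\le2s$. If some $N_i$ has length two, then $s\ge k-2\ge j/2$. Otherwise, at least $2|U|-|N_2|$ edges of $N_2$ have both ends in $U$. Each spans an arc of $N_1$ with no interior vertex in $U$. These arcs are distinct and have disjoint interiors, so at most $|N_1|-|U|$ of them have an interior vertex. Each of the rest gives a doubled edge. Hence

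$$k-j\ge3|U|-|N_1|-|N_2|\ge k-2s.$$

Each of the $s$ unused edges of $H$ has $a_e\le\lambda$. Therefore $\Psi\,\psi(C')\le\lambda^s\psi(N_1)\psi(N_2)\le\lambda^{j/2}\Psi^2$, proving the claim.

*Step 3: summation.* Deleting $j$ edges of $C$ and reconnecting the pieces gives at most $\binom kj(j-1)!\,2^{j-1}\le(2k)^j/4$ cycles. Since $2k\sqrt\lambda\le(2L)^{-1/2}\le1/2$,

$$\sum_{C'\ne C}\Delta(C')\le\frac{k\Psi}4\sum_{j\ge2}(2k\sqrt\lambda)^j\le\frac\Psi4 .$$

Together with Step 1, this proves the lemma. ∎

Now let $K,K'$ be the covariances of $M,M'\in\mathcal M$. By Wick's formula, the joint cumulant of $(y_u^2)_{u\in S}$ is $2h_S$ for $|S|=2$ and $2^{|S|}h_S$ for $|S|\ge3$. It also equals

$$\sum_\pi(-1)^{|\pi|-1}(|\pi|-1)!\prod_{V\in\pi}m_V,$$

where $\pi$ runs over the partitions of $S$. We have $m_V\le4^{|V|}$ by (3), and $\sum_\pi|\pi|!\le|S|^{|S|}$. Thus $|h_S(K)-h_S(K')|\le(4L)^L\zeta_L$. By Lemma 2 and stationarity,

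$$\psi(C)\le2(32L^4)^L\,\zeta_L(M,M')\tag{6}$$

for every cycle of length at most $L$ within $L$ consecutive times.

### C. Short Negative Cycles

**Lemma 3.** *Consider a signed simple graph on $\mathbf Z\times[n]$ whose edges join sites at most one time step apart. Suppose its edges and signs are invariant under time shifts. If it has a negative cycle, it has one of length at most $\ell_n$. This bound is attained for every $n\ge2$.*

*Proof.* Identifying time shifts gives a multigraph $G$ on $[n]$. Each oriented edge has a *lag* in $\{0,\pm1\}$. Closed walks of the original graph, which we call the *lift* of $G$, correspond to closed walks of $G$ with total lag zero.

Take a spanning tree of a component of $G$ containing a negative closed walk of lag zero. Orient its fundamental cycles $C_i$ so that their lags $\gamma_i$ are non-negative, and let their signs be $(-1)^{b_i}$. The walk gives integers $c_i$ with $\sum c_i\gamma_i=0$ and $\sum c_ib_i$ odd.

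If some negative $C_i$ has lag zero, its length is at most $n$ and we are done. Otherwise, let $\gamma_1$ be a non-zero lag with least 2-adic valuation $v$. The congruence $b_i\equiv b_1\gamma_i/2^v\pmod2$ cannot hold for all $i$, since $\sum c_ib_i$ is odd. Say it fails for $i=2$. Then $\gamma_2\neq0$, and the integer circulation

$$(\gamma_2C_1-\gamma_1C_2)/\gcd(\gamma_1,\gamma_2)$$

has lag zero and is negative. Two fundamental cycles are disjoint or meet in a path, which may be a single vertex. This leaves two cases.

*No common edge.* Let the cycles have lengths $l_1,l_2$, and join them by a shortest tree path, of length $l_3\ge0$. Then $l_1+l_2+l_3\le n+1$. Since $\gamma_i\le l_i$, the circulation is realized by a closed walk of length at most

$$2l_1l_2+2l_3\le2l_1(l_2+l_3)\le\ell_n.$$

*A common edge.* The union consists of three internally disjoint paths between two vertices. Their lengths satisfy $l_1+l_2+l_3\le n+1$. Orient them alike and order them so that their lags satisfy $t_1\ge t_2\ge t_3$. The circulation uses them at most $t_2-t_3$, $t_1-t_3$ and $t_1-t_2$ times respectively. Since $|t_i|\le l_i$, an Euler tour of the circulation has length at most

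$$t_1(l_2+l_3)+t_2(l_1-l_3)-t_3(l_1+l_2)\le2\max(l_1,l_3)\big(\min(l_1,l_3)+l_2\big)\le\ell_n.$$

In both cases the walk lifts to a negative closed walk, which proves the bound.

For sharpness, put $q=\lceil n/2\rceil$. Let $G_n$ consist of directed cycles $C_q$ and $C_{q+1}$ of lengths $q$ and $q+1$, with lag one on every arc. They meet in a single vertex if $n$ is even and in a single arc if $n$ is odd. Thus $G_n$ has $n$ vertices. Give sign $-1$ to one unshared arc of the cycle of even length, and $+1$ to all other arcs.

The circulations of lag zero are $c\,(qC_{q+1}-(q+1)C_q)$ with $c\in\mathbf Z$. They are negative exactly when $c$ is odd. For $c=1$, the net numbers of traversals of the arcs add up, in absolute value, to

$$2q(q+1)\quad(n\text{ even}),\qquad q^2+(q-1)(q+1)+1=2q^2\quad(n\text{ odd}).$$

Both equal $\ell_n$. So every negative closed walk in the lift has length at least $\ell_n$, and an Euler tour attains this length. ∎

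### D. Upper Bound in Theorem 1

We first pass from covariances to systems. Suppose there are signs $s_u$ such that $|K'_{uv}-s_us_vK_{uv}|\le\eta$ whenever $u,v$ are at most one step apart, including $u=v$. Then

$$d(M,M')\le4n\kappa B\eta.\tag{7}$$

To see this, put $D_t=\operatorname{diag}(s_{t,1},\dots,s_{t,n})$ and $\tilde A=D_{t+1}AD_t$. Since $Q_v$ is diagonal, the matrices

$$E_t^0=\Sigma'^0-D_t\Sigma^0D_t,\qquad E_t^1=\Sigma'^1-D_t\Sigma^1D_{t+1}$$

have norm at most $nB\eta$. The relations $\Sigma^1=\Sigma^0A^\intercal$ and $Q_w=\Sigma^0-A\Sigma^1$ give

$$(A'-\tilde A)\Sigma'^0=(E_t^1)^\intercal-\tilde AE_t^0,$$

$$Q_w'-D_{t+1}Q_wD_{t+1}=E^0_{t+1}-(A'-\tilde A)\Sigma'^0A'^\intercal-\tilde AE_t^1.$$

As $\Sigma'^0\succeq\kappa^{-1}I$, (7) follows. Combining it with (5), with all $s_u=1$, proves the bound for $\hat M_{\rm cov}$.

Next we show that, for all $M,M'\in\mathcal M$,

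$$d(M,M')\le512\,n\kappa B\,\ell^4\,\zeta_\ell(M,M')^{1/\ell}.\tag{8}$$

Let $\eta=64\ell^4\zeta_\ell^{1/\ell}$. It suffices to verify the hypothesis of (7) with $2\eta$. This is trivial for $\eta\ge1$, so let $\eta<1$.

Diagonal entries differ by at most $\zeta_\ell\le\eta$. By (6), $\psi(C)\le\eta^\ell$ for cycles of length at most $\ell$ whose edges span at most one step. Cycles of length two give $a_e\delta_e\le\eta$.

Call an edge spanning at most one step *strong* if $a_e>\eta$. A negative cycle of at most $\ell$ strong edges would have $\psi>\eta^\ell$, so there is none. By Lemma 3, the strong edges contain no negative cycle of any length. Choose $s$ with $\tau_{uv}=s_us_v$ on them. Then $|K'_{uv}-s_us_vK_{uv}|$ is at most $\eta$ on strong edges and at most $2\eta$ on the other edges spanning at most one step. This proves (8).

Finally, (4), (8) and Jensen's inequality give

$$\mathbb E\,d(\hat M_\ell,M)\lesssim n\kappa B\,\ell^4\sqrt{n\ell/\rho}\;T^{-1/(2\ell)}\lesssim\kappa B\,n^{11}\rho^{-1/2}\,T^{-1/(2\ell)}.\qquad∎$$

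### E. Lower Bound in Theorem 1

Given the magnitudes of a Gaussian vector, its signs follow an Ising law. The next lemma shows that two such laws can be compared through negative cycles alone. Part (a) is the standard random-cluster bound [13], [14].

**Lemma 4.** *Consider spins $s_u\in\{\pm1\}$ on a finite graph. Sums over $\pi$ run over self-avoiding paths from $u$ to $v\ne u$.*

*(a) If the law of $s$ is proportional to $\prod_{ab}(1+\omega_{ab}s_as_b)$ with $|\omega_{ab}|\le1$, then*

$$|\mathbb Es_us_v|\le\sum_\pi\prod_{e\in\pi}2|\omega_e|.$$

*(b) Let $\langle\cdot\rangle$ and $\langle\cdot\rangle'$ be the expectations for the weights $\exp(\sum\beta_{ab}s_as_b)$ and $\exp(\sum\tau_{ab}\beta_{ab}s_as_b)$, where $\tau_{ab}=\pm1$. For each edge $uv$,*

$$|\langle s_us_v\rangle-\tau_{uv}\langle s_us_v\rangle'|\le2\sum_{\pi:\ \tau(\pi)=-\tau_{uv}}\ \prod_{e\in\pi}4|\beta_e|.$$

*Proof.* (a) Write each factor as $(1-|\omega_{ab}|)+2|\omega_{ab}|\mathbf 1(s_as_b=\operatorname{sgn}\omega_{ab})$. Expand the product, and call an edge open when the second term is chosen. This defines a joint law of spins and open edges. Given $s$, edges are open independently, each with probability at most $2|\omega_e|$. Given the open edges, flipping the open component of $u$ preserves the weight. So $s_us_v$ has conditional mean zero unless an open path joins $u$ to $v$. A union bound gives (a).

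(b) Draw $s,s'$ independently from the two laws and put $\chi_a=s_as'_a$. The difference equals $\mathbb E[(1-\tau_{uv}\chi_u\chi_v)s_us_v]$, to which only $\chi_u\chi_v=-\tau_{uv}$ contributes. Given $\chi$, the spins $s$ have couplings $\beta_{ab}(1+\tau_{ab}\chi_a\chi_b)$. A path on which all these couplings are non-zero has $\tau(\pi)=\chi_u\chi_v$. Apply (a) conditionally, with $|\omega_e|\le\tanh(2|\beta_e|)\le2|\beta_e|$. ∎

*The two systems.* Let $Q_w=I$ and $0<\epsilon\le\sigma_{\max}/640$. Let $A$ be $\epsilon$ times the unsigned adjacency matrix of $G_n$, with $A_{ij}\ne0$ for an arc $j\to i$. Let $A'$ be $\epsilon$ times the signed one. Each row and column has at most two non-zero entries, so both norms are at most $2\epsilon$. No choice of $(D_t)$ can match the signs along a negative cycle of the lift. Hence $d(M,M')\ge2\epsilon$, and the two-point inequality gives

$$R(T)\ge\epsilon\,(1-\mathrm{TV}),\tag{9}$$

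where TV is the total variation distance between the two laws of the data.

Since $Q_v$ is diagonal, $(\xi_uv_u)$ has the law of $v$ and is independent of $(\xi,x)$. The data, together with $g$, can therefore be simulated from $(\xi_ux_u)$. It suffices to compare the laws of this array.

We start both processes from $\mathcal N(0,I)$ at time $1-T$. This removes $\sum_{k>T}A^kA^{k\intercal}$ from the covariance of $x_1$, which remains at least $I$. By the Gaussian divergence formula and Pinsker's inequality, each law on times $1,\dots,T$ changes by at most $\sqrt n\,2^{-T}$ in total variation. Let $\mathbb P_\mu,\mathbb P_\mu'$ be the laws of $(\xi_ux_u)$ on all $2nT$ sites.

*The precision matrices.* Let $\mathbf A$ be the block matrix with $A$ on its first block subdiagonal. The stacked state has precision $J=(I-\mathbf A)^\intercal(I-\mathbf A)$, with $\|J^{-1}\|_2\le4$. Its off-diagonal entries have size $\epsilon$ on lifted arcs. They have size $\epsilon^2$ between simultaneous copies of the two parents of the unique vertex of in-degree two. All others vanish.

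Consequently $J'$ has the same diagonal as $J$, and $J'_{uv}=\tau_{uv}J_{uv}$ for signs $\tau_{uv}$. The graph of $J$ has degree at most five. Replacing each edge between parents by the two arcs to their child preserves signs. By Lemma 3, every negative cycle $C$ in this graph satisfies

$$\prod_{e\in C}|J_e|\le\epsilon^{\max(|C|,\ell)}.\tag{10}$$

Write $x_u=s_ur_u$ with $r_u=|x_u|$. Given $r$, the signs have couplings $\beta_{uv}=-J_{uv}r_ur_v$ under $M$ and $\tau_{uv}\beta_{uv}$ under $M'$. Applying (3) to $x/2$ shows that, under either system,

$$\Big\|\prod_{u\in S}r_u^{j_u}\Big\|_{L^2}\le16^{|S|},\qquad0\le j_u\le2.\tag{11}$$

*Information in the magnitudes.* Under $M$, the density of $r$ is proportional to $\sum_s\exp(-\frac12\sum_{u,v}J_{uv}s_us_vr_ur_v)$. Let $\phi$ be the ratio of the densities under $M'$ and $M$. It extends to a smooth positive function that is even in each coordinate. For $r>0$,

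$$\partial_u\log\phi=\sum_{v\ne u}J_{uv}r_v\big(\langle s_us_v\rangle-\tau_{uv}\langle s_us_v\rangle'\big).$$

Apply Lemma 4(b). Each path in its bound closes with $uv$ to a negative cycle through $u$. There are at most $5^k$ such oriented cycles of length $k$, and each $r_a$ occurs in the corresponding term with power at most two. By (10) and (11), under $M'$,

$$\|\partial_u\log\phi\|_{L^2}\le\sum_{k\ge3}(5\cdot4\cdot16)^k\epsilon^{\max(k,\ell)}\le3(320\epsilon)^\ell.$$

At $\mu=0$ the received signs are uniform and independent of $r$. The logarithmic Sobolev inequality in (2) thus gives

$$\mathrm{KL}(\mathbb P_0'\|\mathbb P_0)\le2\,\mathbb E_{M'}\|\nabla\log\phi\|^2\le36\,nT\,(320\epsilon)^{2\ell}.\tag{12}$$

*Information in the received signs.* Order the sites and put $\hat s_u=\xi_us_u$. A sign with mean $b$ has divergence at most $b^2$ from a uniform sign. By the chain rule,

$$\mathrm{KL}(\mathbb P_\mu\|\mathbb P_0)\le\mu^2\sum_u\mathbb E\big(\mathbb E[s_u\mid r,(\hat s_v)_{v<u}]\big)^2.$$

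The conditioning on $\hat s$ multiplies the Ising weight by $\prod_{v<u}(1+\mu\hat s_vs_v)$. Add a spin $s_o$, joined to each $v<u$ with $\omega_{ov}=\mu\hat s_v$. By global sign symmetry, the conditional mean of $s_u$ is the correlation of $s_u$ and $s_o$.

Every path from $u$ to $o$ has $k\ge1$ ordinary edges followed by one added edge. By Lemma 4(a) and (11), the conditional mean has $L^2$ norm at most

$$2\mu\sum_{k\ge1}5^k(2\epsilon)^k16^{k+1}\lesssim\mu\epsilon.$$

Therefore $\mathrm{KL}(\mathbb P_\mu\|\mathbb P_0)\lesssim nT\mu^4\epsilon^2$, and the same holds for $M'$.

*Conclusion.* Apply Pinsker's inequality along $\mathbb P_\mu,\mathbb P_0,\mathbb P_0',\mathbb P_\mu'$. With (12), for an absolute constant $c_1$,

$$\mathrm{TV}\le2\sqrt n\,2^{-T}+c_1\mu^2\epsilon\sqrt{nT}+\sqrt{18nT}\,(320\epsilon)^\ell .$$

Take $\epsilon=c\min\{\sigma_{\max},1/(\mu^2\sqrt{nT}),T^{-1/(2\ell)}\}$. Since $T\ge2\ell\ge4n$, a small absolute constant $c$ makes $\mathrm{TV}\le1/2$. Now (9) completes the proof. ∎

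### F. Theorems 2 and 3

*Proof of Theorem 2.* In $G_{n_0}$, replace each arc $i\to j$ by $i\to a\leftarrow b\to j$, with new vertices $a,b$. Put the old sign on the first arc. This uses $3n_0+2$ vertices, and we leave any remaining ones isolated. Lags are preserved, so the shortest negative closed walk in the lift has length $3k\ge12$. Define $M,M'$ from the new graph as before, with $\epsilon=\sigma_{\max}/2$. Both lie in $\mathcal M$, and $d(M,M')\ge2\epsilon$.

The covariance of $x_u$ and $x_v$ is a sum over pairs of directed paths from a common site to $u$ and $v$. Directed paths now have length at most two, and two paths of length two from one site share their first arc. Each pair therefore reduces to a walk from $u$ to $v$ with the same sign and length at most three. All these walks have the same sign, since closed walks of length at most six are positive.

It follows that $K'_{uu}=K_{uu}$ and $K'_{uv}=\tau_{uv}K_{uv}$. The graph of non-zero covariances has degree at most $4+12+36=52$, and its negative cycles have at least $k$ vertices.

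Condition on the set of sampled sites. If it contains no negative cycle, the two covariance matrices on it are conjugate by signs, and the data have the same conditional law. Otherwise it contains a path on $k$ vertices. That event has probability at most $nT\,52^{k-1}\rho^k\le1/52$. Thus $\mathrm{TV}\le1/52$, and (9) applies. ∎

*Proof of Theorem 3.* Let $M'=\hat M_4$. The edges from $(t,1)$ to $(t+1,1)$ and to $(t,j)$, $j\ge2$, form a spanning tree of the sites. On this tree $a_e\ge\alpha/B$. Choose $s$ with $\tau_{uv}=s_us_v$ on the tree. Shift invariance of $\tau$ gives $D_t=(\pm1)^tD_0$.

Every other edge $e=uv$ spanning at most one step closes a cycle $C$ with at most three tree edges. By (6),

$$|K_e'-s_us_vK_e|\le2a_e\nu(C)\le2(B/\alpha)^3\psi(C)\lesssim(B/\alpha)^3\zeta_4.$$

On tree edges, cycles of length two give $a_e\delta_e\lesssim(B/\alpha)\zeta_4$. Diagonal entries differ by at most $\zeta_4$. Apply (7) and then (4). ∎

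## V. Examples

### A. Two Sensors

For $n=2$, the hard pair is

$$A_\pm=\epsilon\begin{bmatrix}1&1\\ \pm1&0\end{bmatrix},\qquad Q_w=I.$$

Sensor 1 affects its own value two steps later along two routes, one through itself and one through sensor 2. The routes reinforce each other under $A_+$ and cancel under $A_-$. The covariance of $x_{t,1}^2$ and $x_{t+2,1}^2$ is accordingly $8\epsilon^4+O(\epsilon^6)$ in the first case and $O(\epsilon^8)$ in the second.

This statistic separates the systems in order $\epsilon^{-8}$ steps. By (12), no test does better in order when $\mu=0$. With reliable signs, order $\epsilon^{-2}$ steps suffice.

### B. Estimating the Spectral Radius

The lower bound also applies to an ordinary scalar parameter. If $d(M,M')=0$, then $A'^k=D_kA^kD_0$, so the spectral radius is identifiable. In the preceding example it equals $\epsilon(1+\sqrt5)/2$ for $A_+$ and $\epsilon$ for $A_-$.

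For general $n$, the only directed cycles of $G_n$ are $C_q$ and $C_{q+1}$, and they intersect. If their signs are $s_q$ and $s_{q+1}$, the non-zero eigenvalues of the adjacency matrix solve

$$s_q\lambda^{-q}+s_{q+1}\lambda^{-q-1}=1.$$

For the unsigned graph, the spectral radius is the positive root $\lambda_+$. For the signed graph, a root with $|\lambda|\ge\lambda_+$ would make both terms positive reals, by the triangle inequality. Their ratio would force $\lambda$ to be real, and the term with even exponent would then be negative. So no such root exists.

The two spectral radii therefore differ by $c_n\epsilon$ for some $c_n>0$. At $\mu=0$, even this one number cannot be estimated uniformly at a rate faster than $T^{-1/(2\ell_n)}$.

## VI. Conclusion

A Gaussian VAR process remains identifiable up to sign changes when the channel destroys every sign. The optimal error is then of order $T^{-1/(2\ell_n)}$, where $\ell_n=\lfloor(n+1)^2/2\rfloor$ is the largest possible length of a shortest negative cycle in space and time. Signs of mean $\mu$ give the better of this rate and $1/(\mu^2\sqrt T)$, and no intermediate regime occurs.

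Our bounds leave a polynomial factor in $n$ between the upper and lower errors. They also leave the constant in the exponent of $\rho^{-\Theta(n^2)}$ undetermined.
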